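# A Newton-Type Cutting Method with Order-Optimal Asymptotic Rates for Smooth Convex Gradient and Quasar-Monotone Equations in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Xue [13] studied the complexity of a Newton-type projection method for quasar-monotone equations whose Jacobian may be singular. We determine how fast such equations can be solved, asymptotically and in a fixed dimension $n$, when the mapping is of class $C^p$ and neither nonsingularity nor an error bound is assumed. We give one deterministic method that uses exact values of the mapping and a bound on the norm of a solution. If the mapping is the gradient of a convex function, the residual decreases asymptotically by a factor of at most $\exp(-cp/n^3)$ per evaluation, where $c>0$ is an absolute constant. If the mapping is only quasar-monotone, the factor is at most $\exp(-cp^{2^{1-n}}/n^3)$. Both exponents are optimal among deterministic methods that use derivatives up to any fixed order $q$, up to constants depending on $n$ and $q$. Hence, for every $n\ge2$ and all large $p$, quasar-monotone equations are strictly harder than convex gradient equations. The results count evaluations and do not bound the arithmetic work.

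**Keywords** Quasar-monotone nonlinear equations, Convex minimization, Singular Jacobian, Root-convergence factor, Lower complexity bounds

## 1 Introduction

We study the system of nonlinear equations
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuous and the solution set $\Omega$ is nonempty. As in [13], $F$ is called *quasar-monotone* if every $x^*\in\Omega$ satisfies
$$F(x)^\top(x-x^*)\ge0,\qquad\forall x\in\mathbb R^n.\tag{1.2}$$
We call $F$ a *convex gradient* if $F=\nabla f$ for a convex function $f$. The logistic regression equations in [13] are of this kind. The classes are ordered by
$$\text{convex gradient}\implies\text{monotone}\implies\text{quasar-monotone}.$$

Newton's method can lose its fast convergence at a solution with a singular Jacobian. The known remedies replace nonsingularity by another regularity condition. Regularized methods converge superlinearly under a local error bound [14, 17] or a suitable Hölderian error bound [6]. Deflation [7] and continuation endgames [5] treat classes of singular polynomial systems. Smoothness alone implies none of these conditions.

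Solodov and Svaiter [12] obtained global convergence without regularity by following each Newton step with a hyperplane projection. For methods of this type, Yin et al. [15] and Xue [13] bounded the number of iterations needed to reach $\|F(x)\|\le\epsilon$ by powers of $1/\epsilon$. In fixed dimension, cutting-plane methods need only $O(\log(1/\epsilon))$ evaluations. This is classical for convex minimization [8], and Anagnostides et al. [1] proved it for Lipschitz mappings under (1.2). These two guarantees have the same form, and neither improves when $F$ is smoother. Recent sharp results on higher smoothness [4, 16] concern the different regime of unbounded dimension.

This leaves two questions. How much of Newton's speed can be recovered from smoothness alone? Is anything lost when convexity is weakened to (1.2)? Let $R_t$ be the best residual after $t$ evaluations. We measure a method by the root-convergence factor $\limsup_t R_t^{1/t}$. Every evaluation is counted, including those spent on building models. We answer both questions for deterministic methods, given a ball that contains a solution.

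(i) For $C^p$ convex gradients, our method has factor at most $\exp(-p/(6400n^3))$ (Theorem 3.3). No method with derivatives of any fixed order guarantees a factor below $5^{-(p+1)}$ (Theorem 4.1). So values of $F$ are as useful as all $p$ derivatives, up to a constant in the exponent that depends only on $n$.

(ii) For $C^p$ quasar-monotone mappings, the same method has factor at most $\exp(-p^{2^{1-n}}/(6400n^3))$ (Theorem 3.2). In particular, the residual converges R-superlinearly when $F\in C^\infty$.

(iii) The order $p^{2^{1-n}}$ in (ii) is optimal, even if Jacobians or derivatives of any fixed order are available (Theorem 4.2).

The main new tool for (i) is a rigidity property of convex functions. Certain odd-order directional derivatives are almost affine along a low sublevel set, even when that set is far too long for a Taylor model to be accurate. The main new tool for (iii) is a resisting oracle that tracks the greatest common divisors of spaces of polynomials vanishing at the queries.

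Several ingredients are borrowed. Shallow cuts and the removal of thin directions come from the ellipsoid method [3, 8]. Differentiating an equation to remove a singularity is the idea of deflation [7]. Vanishing orders of convex functions were studied by Schulz [10], and Lemma 3.3 is a higher-order form of Glaeser's inequality [2]. Theorem 4.1 uses the classical bisection adversary; compare [11].

Section 2 states the method. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Algorithm

The method combines two procedures, which share an ellipsoid update. Put
$$\alpha=2^{1-n},\qquad\beta=\frac1{4n},\qquad\mathcal D=\{x:\|x\|\le3\sqrt n\}.$$
For an integer $m\ge1$, put
$$m_k=m^{2^{k-1}},\qquad N_0=1,\qquad N_k=m_1\cdots m_k.\tag{2.1}$$
Then $m_k=mN_{k-1}$ and $mN_n=m^{2^n}$. We write $\partial_v$ for the derivative in direction $v$.

In a Euclidean space of dimension at most $n$, let $\mathcal E(y,Q)=\{y+Q^{1/2}u:\|u\|\le1\}$ and $\|g\|_Q=(g^\top Qg)^{1/2}$, where $Q\succ0$. To *cut with* $g\neq0$ means to set $s=Qg/\|g\|_Q$ and replace $(y,Q)$ by
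$$y^+=y-\frac{\beta(1-\beta)}{2(1+\beta)}s,\qquad Q^+=\Big(1+\frac54\beta^2\Big)\Big(Q-\frac\beta{1+\beta}ss^\top\Big).$$

**Lemma 2.1** The set $\mathcal E(y^+,Q^+)$ contains every $x\in\mathcal E(y,Q)$ with $g^\top(x-y)\le\beta\|g\|_Q$. Moreover, $\det Q^+\le e^{-1/(8n)}\det Q$.

**Proof.** After an affine change of variables, $y=0$, $Q=I$ and $g=e_1$. The points in question satisfy $\|x\|^2+\beta(x_1+1)(x_1-\beta)\le1$. Completing the square gives
$$(1+\beta)(x_1-y_1^+)^2+\sum_{i>1}x_i^2\le1+\tfrac54\beta^2,$$
which is the inclusion. Also $\log\det Q^+\le\frac54n\beta^2-\beta+\frac12\beta^2\le-\beta/2$. $\square$

The first procedure localizes a solution one direction at a time. It uses interpolation in the directions already localized.

---

**Procedure Sweep$(m,\ell)$**, for $m^{2^n}\le\ell$

**Step 0.** Set $w_i=e^{-\ell/m_i}$ for $i\le n$, and set $k=1$.

**Step 1.** Orthonormal vectors $v_i$ and numbers $b_i\in[-1,1]$ are known for $i<k$. Let $U$ be the orthogonal complement of these vectors and $\Pi$ the orthogonal projector onto $U$. Set $(y,Q)=(0,I)$ in $U$.

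**Step 2.** If $\|y\|>1$, set $g=y$ and go to Step 3. Otherwise, let $z(u)=y+\sum_{i<k}(b_i+u_i)v_i$ on the box $|u_i|\le2w_i$. For $i<k$, let $G_i(u)$ be the polynomial that interpolates $v_i^\top F(z(u))$ on the tensor grid with $m_j$ Chebyshev nodes in the variable $u_j$. Find $u$ in the box such that, for each $i<k$,
$$G_i(u)=0,\quad\text{or}\quad|u_i|=2w_i\ \text{ and }\ u_iG_i(u)<0.\tag{2.2}$$
Evaluate $F(z(u))$ and set $g=\Pi F(z(u))$. If $g=0$, stop.

**Step 3.** Cut with $g$. If the least eigenvalue of $Q$ exceeds $w_k^2$, return to Step 2. Otherwise, let $v_k$ be a corresponding unit eigenvector, and let $b_k$ be the point of $[-1,1]$ nearest to $v_k^\top y$. Increase $k$ by one and return to Step 1.

---

A solution of (2.2) exists by Brouwer's theorem, applied to the projection of $u-G(u)$ onto the box. When $k=n+1$ we have $U=\{0\}$, so the procedure stops. All points it evaluates lie in $\mathcal D$.

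The second procedure makes its cuts on an affine subspace, which it occasionally realigns by a Newton-type step. Its input includes a *guess*, consisting of:

- a permutation of the coordinates;
- an integer $d\in\{0,\dots,n\}$ and even integers $2\le D_1\le\dots\le D_d<m$;
- a rational $\varrho\in(0,1]$ and a rational point $y_0\in\mathbb R^{n-d}$;
- affine functions $L_1,\dots,L_d$ on $\mathbb R^n$ with rational coefficients.

After the permutation, let $E=\operatorname{span}\{e_1,\dots,e_d\}$, and let $\pi x$ be the vector of the last $n-d$ coordinates of $x$. Given the current functions $L_i$ and a level $\lambda>0$, let $A(y)$ be the point with $\pi A(y)=y$ at which all $L_i$ vanish. Write $A'$ for the linear part of the affine map $A$, and put
$$T=\{h\in E:|\nabla L_i^\top h|\le\lambda^{1/D_i}\text{ for }i\le d\}.$$

---

**Procedure Align$(m,\ell,\text{guess})$**, for $m\le\ell$

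**Step 0.** Set $\lambda=\varrho^m$ and $(y,Q)=(y_0,\varrho^2I)$.

**Step 1.** The *test points* are $y$ and $y\pm\frac\beta2Q^{1/2}e_j$ for $j\le n-d$. If a test point $y'$ has $\|y'-y_0\|>\varrho$, cut with $y'-y_0$ and repeat Step 1.

**Step 2.** For each test point $y'$, evaluate $F$ at $z=A(y')$ and compute
$$g=A'^\top F(z),\qquad\tau=\max_{h\in T}F(z)^\top h.$$
If $\tau<\frac\beta2\|g\|_Q$ for some test point, cut with that $g$ and return to Step 1.

**Step 3.** If $\lambda<e^{m^2-\ell}$, stop. Otherwise, set $c=A(y)$ and do the following for $i=1,\dots,d$ in turn. Let $\hat v_i\in e_i+\operatorname{span}\{e_j:j<i\}$ be orthogonal to the new $\nabla L_1,\dots,\nabla L_{i-1}$. With
$$\Delta_j=\lambda^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jlF(c+l\lambda\hat v_i),$$
replace $L_i$ by
$$L_i(x)=\hat v_i^\top\Delta_{D_i-2}+\Delta_{D_i-1}^\top(x-c).\tag{2.3}$$
Then replace $\lambda$ by $e^{-m^2}\lambda$ and return to Step 1.

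The procedure also stops if $A$ or $\hat v_i$ is not uniquely defined, or if the number of cuts would exceed $16n^2\ell/m$.

---

**Lemma 2.2** For every $F$ and every guess, Sweep uses at most $36n^3\ell/m$ evaluations and Align uses at most $55n^3\ell/m$.

**Proof.** Suppose Sweep enters Step 2 with $k\le n$ after $J$ cuts for this $k$. Then $w_k^{2n}<\det Q\le e^{-J/(8n)}$. So Step 2 is entered at most $17n^2\ell/m_k$ times for this $k$, and each entry costs at most $2N_{k-1}=2m_k/m$ evaluations. The case $k=n+1$ costs at most $2N_n\le2\ell/m$. Summing gives the first bound.

Align realigns at most $\ell/m^2$ times, with at most $nm$ evaluations each time. Its Step 2 is executed at most $16n^2\ell/m+\ell/m^2+1$ times, with at most $3n$ evaluations each time. This gives the second bound. $\square$

For each $m$ there are countably many guesses. Fix a list in which each of them occurs infinitely often, with a pointer at its first entry.

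---

**Algorithm 1** The Newton-type cutting method

**Step 0.** Evaluate $F(0)$ and set $s=0$. Throughout, $\bar x_t$ denotes a point of least residual among those of the first $t$ evaluated points that lie in $\mathcal D$. Put $R_t=\|F(\bar x_t)\|$, and terminate if $R_t=0$.

**Step 1.** Begin stage $s$ by setting $\ell=m=2^s$.

**Step 2.** Run Align$(m,\ell)$ with the current guess for $m$. If $R_t\le e^{-\ell/4}$, go to Step 5. Otherwise, advance the pointer for $m$.

**Step 3.** If $m^{2^n}\le\ell$, run Sweep$(m,\ell)$. If $R_t\le e^{-\ell/4}$, go to Step 5.

**Step 4.** If $m>1$, halve $m$ and return to Step 2.

**Step 5.** Increase $s$ by one and return to Step 1.

---

**Remark 2.1** (i) The method is not told $p$, any Lipschitz constant, or whether $F$ is a gradient.

(ii) Suppose $F$ is a gradient. For $D_i=2$, formula (2.3) is a finite-difference Newton linearization of $\hat v_i^\top F$. For $D_i>2$, it linearizes a derivative of that function.

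(iii) The method assumes exact real arithmetic and enumerates guesses. Its purpose is to determine the attainable rates, and we make no claim about its practical efficiency.

## 3 Convergence Result

Throughout this section we use the following assumption. Any known ball that contains a solution reduces to it by translation and scaling.

**Assumption 3.1** The mapping $F$ is continuous, and some $x^*\in\Omega$ with $\|x^*\|\le1$ satisfies (1.2).

If the method terminates, we keep $\bar x_t$ constant from then on, and the theorems below are trivial.

### 3.1. Global Convergence

**Lemma 3.1** Let $\delta$ bound all interpolation errors $|G_i(u)-v_i^\top F(z(u))|$ in a run of Sweep. Then the run evaluates a point $z\in\mathcal D$ with
$$\|F(z)\|\le16n^2\delta\,w_n/w_1.$$

**Proof.** Call an entry to Step 2 *valid* if $\Pi x^*\in\mathcal E(y,Q)$ and $|v_i^\top x^*-b_i|\le w_i$ for all $i<k$. The first entry is valid. Consider the last valid one.

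If $g\ne0$ and $g^\top(x^*-y)\le\beta\|g\|_Q$, Lemma 2.1 makes the next entry valid. Hence either $g=0$ or $g^\top(x^*-y)>\beta\|g\|_Q$. In both cases
$$g^\top(y-x^*)\le-\beta w_1\|g\|.\tag{3.1}$$
This excludes $\|y\|>1$, since then $g^\top(y-x^*)>0$. So a point $z=z(u)$ is evaluated.

Put $\phi_i=v_i^\top F(z)$ and $\zeta_i=v_i^\top(z-x^*)$. Then $|\zeta_i|\le3w_i$. If $|u_i|=2w_i$, then $\zeta_i$ has the sign of $u_i$ and $|\zeta_i|\ge w_i$. Thus (2.2) gives $G_i(u)\zeta_i\le-w_i|G_i(u)|$, and therefore
$$\phi_i\zeta_i\le-w_i|\phi_i|+4w_i\delta.$$
By (1.2) and (3.1),
$$0\le g^\top(y-x^*)+\sum_{i<k}\phi_i\zeta_i\le-\beta w_1\Big(\|g\|+\sum_{i<k}|\phi_i|\Big)+4nw_n\delta.$$
The expression in parentheses is at least $\|F(z)\|$. $\square$

**Theorem 3.1** Under Assumption 3.1, $R_t\to0$ and $\operatorname{dist}(\bar x_t,\Omega)\to0$.

**Proof.** Each stage either reaches residual $e^{-\ell/4}$ or runs Sweep$(1,\ell)$. In that run all $w_i$ equal $e^{-\ell}$. We may then take $\delta=\omega(2\sqrt n\,e^{-\ell})$, where $\omega$ is the modulus of continuity of $F$ on $\mathcal D$. Lemma 3.1 gives $R_t\to0$. The second claim follows because $\mathcal D$ is compact. $\square$

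### 3.2. Evaluation-Complexity Analysis

**Lemma 3.2** Let $\mu$ be a power of two. Suppose that every sufficiently late stage passes the test $R_t\le e^{-\ell/4}$ at some $m\ge\mu$. Then
$$\limsup_{t\to\infty}R_t^{1/t}\le\exp\big(-\mu/(3200n^3)\big).$$

**Proof.** By Lemma 2.2, a late stage $s$ costs at most $200n^32^s/\mu$ evaluations. If evaluation $t$ belongs to a late stage $s+1$, then $t\le t_0+800n^32^s/\mu$ for a constant $t_0$, while $R_t\le\exp(-2^s/4)$. $\square$

**Theorem 3.2** Suppose that Assumption 3.1 holds and $F\in C^p$, $p\ge1$. Then
$$\limsup_{t\to\infty}R_t^{1/t}\le\exp\big(-p^{\alpha}/(6400n^3)\big).$$
If $F\in C^\infty$, then $R_t^{1/t}\to0$.

**Proof.** Let $m$ be the largest power of two with $m\le p^\alpha$, so that all $m_j\le p$. Let $I_j$ denote interpolation in the variable $u_j$. Its operator norm for the supremum norm depends only on $m_j$. The Chebyshev remainder formula [9] gives
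$$\|\varphi-I_j\varphi\|_\infty\le\frac{2w_j^{m_j}}{m_j!}\|\partial_j^{m_j}\varphi\|_\infty,\qquad\text{where }w_j^{m_j}=e^{-\ell}.$$
We also have
$$\varphi-I_1\cdots I_{k-1}\varphi=\sum_{j<k}I_1\cdots I_{j-1}(\varphi-I_j\varphi).$$
So we may take $\delta=Ce^{-\ell}$ with $C$ independent of $\ell$.

Since $w_n/w_1\le e^{\ell/2}$, Lemma 3.1 shows that Sweep$(m,\ell)$ reaches residual $e^{-\ell/4}$ for all large $\ell$. Apply Lemma 3.2 with $\mu=m>p^\alpha/2$. For the last claim, let $p\to\infty$; the method does not depend on $p$. $\square$

### 3.3. Convex Gradient Equations

We now improve the exponent from $p^\alpha$ to $p$ under an additional assumption.

**Assumption 3.2** We have $F=\nabla f$, where $f$ is convex and $F\in C^p$, $p\ge1$.

Normalize $f(x^*)=0$, so that $f\ge0$, and fix an integer $1\le m\le p$. In this subsection, $C$ denotes constants that may depend on $f,x^*,n,m$, but never on $\lambda$, $\varrho$ or $\ell$.

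**Lemma 3.3** Let $D\ge2$ be even and $0<r\le\varrho\le1$. Suppose that $\varphi\in C^D[-1,1]$ satisfies $\varphi\ge0$ and $|\varphi^{(D)}|\le M\varrho^2$ on $[-1,1]$, and that $\varphi\le Mr^D$ on $[-r,r]$. Then $|\varphi^{(D-1)}(0)|\le C_DM\varrho r$, where $C_D$ depends only on $D$.

**Proof.** We may take $M=1$. The Taylor polynomial $\sum_{j<D}\varphi_jt^j$ is bounded in absolute value by $2r^D$ on $[-r,r]$. Hence $|\varphi_j|\le C'r^{D-j}$, with $C'$ depending only on $D$.

Put $\sigma=r/\varrho\in[r,1]$. Since $D-1$ is odd, for one choice of sign we have
$$0\le\varphi(\pm\sigma)\le DC'r^2\sigma^{D-2}-|\varphi_{D-1}|\sigma^{D-1}+\varrho^2\sigma^D.$$
Thus $|\varphi_{D-1}|\le(DC'+1)\varrho r$. $\square$

**Lemma 3.4** After a permutation of the coordinates, there are an integer $d$, even integers $2\le D_1\le\dots\le D_d<m$, and vectors
$$v_i\in e_i+\operatorname{span}\{e_j:j<i,\ j\le d\},\qquad i=1,\dots,n,$$
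with the following properties. Put $D_i=m$ for $i>d$.

(i) $f(x^*+tv_i)=O(|t|^{D_i})$ as $t\to0$, for all $i$.

(ii) For $i\le d$, the vector $a_i=\nabla\partial_{v_i}^{D_i-1}f(x^*)$ satisfies $a_i^\top v_i>0$, and $a_i^\top v_j=0$ for $j>i$.

**Proof.** Define the *order* of $v$ as the largest integer $D\le m$ with $f(x^*+tv)=O(|t|^D)$. Since $f\ge0$, an order $D<m$ is even and has $\partial_v^Df(x^*)>0$. By convexity, the order of a linear combination is at least the least order of its terms.

Start with $v_j=e_j$. At step $i$, permute the indices $i,\dots,n$ so that $v_i$ has the least order among $v_i,\dots,v_n$. If this order is $m$, stop with $d=i-1$. Otherwise call it $D_i$. Subtract from each $v_j$, $j>i$, the multiple of $v_i$ that makes it orthogonal to $a_i$. This preserves orthogonality to $a_1,\dots,a_{i-1}$, and the orders remain at least $D_i$. If all $n$ steps are completed, set $d=n$. $\square$

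From now on the guess has this permutation and these $d,D_i$. We also require $\|y_0-y^*\|\le\varrho/2$, where $y^*=\pi x^*$. For $0<\lambda\le\varrho^m$, define
$$r_i=\lambda^{1/D_i},\qquad\mathcal B_\lambda=\Big\{\sum_it_iv_i:|t_i|\le r_i\Big\}.$$
Then $r_1\le\dots\le r_n\le\varrho$. By convexity, $f(x^*+\sum t_iv_i)\le\max_if(x^*+nt_iv_i)$. So for each fixed $b>0$,
$$f\le C\lambda\quad\text{on }x^*+b\mathcal B_\lambda.\tag{3.2}$$

Consider the rescaled function
$$f_\lambda(u)=\lambda^{-1}f\Big(x^*+\sum_iu_ir_iv_i\Big).$$
It is bounded by $C$ on $[-1,1]^n$, and so are its derivatives of order $m$, because $r_i^m\le\lambda$. Taylor's formula and the equivalence of norms on polynomials of degree less than $m$ then give
$$\|f_\lambda\|_{C^m([-1,1]^n)}\le C.\tag{3.3}$$

The matrix $M^\lambda=(a_i^\top v_j\,r_j/r_i)_{i,j\le d}$ is lower triangular, with bounded entries and a fixed positive diagonal. Hence $\|(M^\lambda)^{-1}\|\le C$.

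For a small constant $\theta\in(0,1]$, we say that $L_1,\dots,L_d$ are *aligned at level $\lambda$* if, for all $i\le d$ and $h\in\mathcal B_\lambda$,
$$\|\nabla L_i-a_i\|\le\theta,\qquad|L_i(x^*+h)-a_i^\top h|\le\theta r_i.\tag{3.4}$$
Taking $h=\pm r_jv_j$ shows that $(\nabla L_i^\top v_j\,r_j/r_i)_{i,j\le d}$ differs entrywise from $M^\lambda$ by at most $\theta$. The matrix $(a_i^\top e_j)_{i,j\le d}$ is invertible by Lemma 3.4(ii). We can therefore fix $\theta$, independently of $\lambda$ and $\varrho$, so that alignment implies that $A$ is well defined and
$$\|A'\|\le C,\qquad T\subset C\mathcal B_\lambda.\tag{3.5}$$

Put $Z_\lambda=x^*+\{\sum_{i>d}t_iv_i:|t_i|\le\lambda^{1/m}\}$. On this set $a_i^\top(x-x^*)=0$, so $|L_i(x)|\le r_i$. Thus alignment also implies
$$x-A(\pi x)\in T,\qquad\forall x\in Z_\lambda.\tag{3.6}$$
Using (3.6) at $x^*$ together with (3.5), we obtain
$$\|A(y')-x^*\|\le C\varrho\quad\text{whenever }\|y'-y_0\|\le\varrho.\tag{3.7}$$

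The next lemma is the central step. It shows that whenever no cut is available, one realignment improves the alignment by a factor of order $\varrho$.

**Lemma 3.5** Let $\varrho$ be sufficiently small. Suppose that Align reaches Step 3 with the $L_i$ aligned at level $\lambda$ and with $y^*\in\mathcal E(y,Q)$. Then $f(A(y))\le C\lambda$. Moreover, the functions (2.3) are well defined and aligned at level $e^{-m^2}\lambda$.

**Proof.** The proof has three parts. Put $c=A(y)$ and $h_0=A(y^*)-x^*\in T$.

(i) *The test points have small values.* Each test point $y'$ has $\|g\|_Q\le2\tau/\beta$. Hence $z=A(y')$ satisfies
$$F(z)^\top(z-x^*)=g^\top(y'-y^*)+F(z)^\top h_0\le2\|g\|_Q+\tau\le(16n+1)\tau.$$
Let $h\in T$ attain $\tau$. Then $F(z)^\top(x^*+(16n+1)h-z)\ge0$. By convexity, (3.5) and (3.2),
$$f(z)\le f(x^*+(16n+1)h)\le C\lambda.$$
In particular, $f(c)\le C\lambda$.

Put $\gamma=\beta/(2\sqrt n)$ and $w=A'(y-y^*)$, so that $c=x^*+w+h_0$. The convex hull of the test points contains $y+\gamma(y-y^*)$. Therefore
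$$f(c+\gamma w)\le C\lambda.\tag{3.8}$$

(ii) *Rigidity.* Let $x\in x^*+\mathcal B_\lambda$ and $h\in2\mathcal B_\lambda$. The point $\tilde x=c+h+\frac\gamma2(c-x)$ lies in $x^*+(1+\frac\gamma2)w+C\mathcal B_\lambda$. It is thus a convex combination of $c+\gamma w$, with weight $(1+\frac\gamma2)/(1+\gamma)$, and a point of $x^*+C\mathcal B_\lambda$. By (3.8) and (3.2), $f(\tilde x)\le C\lambda$.

Convexity and $f\ge0$ give $\frac\gamma2F(c+h)^\top(c-x)\le f(\tilde x)$. Since also $f(x+h)\le C\lambda$, we obtain
$$0\le f(x+h)-f(c+h)-F(c+h)^\top(x-c)\le C\lambda.\tag{3.9}$$
The same bound holds with $x^*$ in place of $c$, because then $\tilde x\in x^*+3\mathcal B_\lambda$.

Now let $i\le d$, and let $v$ satisfy $\|v\|\le C$ and $r_iv\in2\mathcal B_\lambda$. Define
$$\varphi(t)=f(x+tv)-f(c+tv)-F(c+tv)^\top(x-c).$$
This function is nonnegative for all $t$. By (3.9), it is at most $Cr_i^{D_i}$ for $|t|\le r_i$.

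Its derivative of order $D_i$ is a first-order Taylor remainder of $\partial_v^{D_i}f$, which is of class $C^2$ because $D_i+2\le p+1$. Hence, by (3.7),
$$|\varphi^{(D_i)}(t)|\le C\|x-c\|^2\le C\varrho^2,\qquad|t|\le1.$$
Lemma 3.3 now shows that $\Psi=\partial_v^{D_i-1}f$ satisfies
$$|\Psi(x)-\Psi(c)-\nabla\Psi(c)^\top(x-c)|\le C\varrho r_i,\qquad\forall x\in x^*+\mathcal B_\lambda.\tag{3.10}$$
Again, the same holds with $x^*$ in place of $c$.

(iii) *The new functions.* We prove by induction on $i$ that the new $L_i$ satisfy
$$\|\nabla L_i-a_i\|\le C\varrho,\qquad|L_i(x^*+h)-a_i^\top h|\le C\varrho r_i\quad(h\in\mathcal B_\lambda).\tag{3.11}$$
Write $r_i\hat v_i=r_iv_i+\sum_{j<i}t_jr_jv_j$. By (3.11) for the earlier indices, the equations that define $\hat v_i$ have the form
$$\sum_{j<i}\big(M^\lambda_{lj}+O(\varrho)\big)t_j=O(\varrho),\qquad l<i.$$
For small $\varrho$ they have a unique solution, and $|t_j|\le C\varrho$. Hence $r_i\hat v_i\in2\mathcal B_\lambda$. Since $r_j\le r_i$ for $j<i$, also $\|\hat v_i-v_i\|\le C\varrho$.

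Put $\hat\Psi=\partial_{\hat v_i}^{D_i-1}f$ and $\Psi=\partial_{v_i}^{D_i-1}f$. On $x^*+\mathcal B_\lambda$, each of the following four differences is at most $C\varrho r_i$.

- The difference between $L_i$ and the linearization of $\hat\Psi$ at $c$. Indeed, $\Delta_j=\partial_{\hat v_i}^jF(c)+O(\lambda)$ for $j<D_i$, and $\lambda\le r_i^2\le\varrho r_i$.
- The difference between that linearization and $\hat\Psi$, by (3.10).
- The difference between $\hat\Psi$ and $\Psi$. These equal $r_i$ times the derivatives of order $D_i-1$ of $f_\lambda$ in the directions $e_i+\sum_{j<i}t_je_j$ and $e_i$, so (3.3) applies.
- The difference between $\Psi(x)$ and $a_i^\top(x-x^*)$. This is (3.10) at $x^*$, where $\Psi(x^*)=0$.

Adding them proves the second inequality in (3.11). The first follows from $\nabla L_i=\partial_{\hat v_i}^{D_i-1}F(c)+O(\lambda)$, together with $\|c-x^*\|\le C\varrho$ and $\|\hat v_i-v_i\|\le C\varrho$.

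Finally, all $D_i\ge2$ for $i\le d$. So (3.11) implies (3.4) at level $e^{-m^2}\lambda$ as soon as $C\varrho\le\theta e^{-m^2/2}$. $\square$

**Lemma 3.6** There is a guess such that, for all sufficiently large $\ell$, Align$(m,\ell,\text{guess})$ evaluates a point $z\in\mathcal D$ with $\|F(z)\|\le e^{-\ell/4}$.

**Proof.** Choose a rational $\varrho$ so small that Lemma 3.5 applies and the bound in (3.7) is at most $1$. Choose a rational $y_0$ with $\|y_0-y^*\|\le\varrho/2$. Choose rational $L_i$ so close to $a_i^\top(x-x^*)$ that they are aligned at level $\varrho^m$.

Put $\epsilon=e^{-\ell}$. The set $\pi Z_\epsilon$ is the cube with center $y^*$ and half-side $\epsilon^{1/m}$. For large $\ell$ it lies in the initial ball $\mathcal E(y_0,\varrho^2I)$, and $\lambda\ge\epsilon$ throughout the run.

Call a point $z$ evaluated in Step 2 *good* if $f(z)\le\max_{Z_\epsilon}f$. We claim that, until a good point is evaluated, the $L_i$ stay aligned and $\pi Z_\epsilon\subset\mathcal E(y,Q)$.

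Step 3 preserves both properties by Lemma 3.5. For a cut in Step 1, every $\eta$ in the initial ball has $g^\top(\eta-y')<0$, so $g^\top(\eta-y)\le\frac\beta2\|g\|_Q$.

For a cut in Step 2, let $x\in Z_\epsilon\subset Z_\lambda$. Since $f(x)<f(z)$, we have $F(z)^\top(x-z)\le0$. By (3.6), this gives $g^\top(\pi x-y')\le\tau$. Hence
$$g^\top(\pi x-y)\le\tau+\tfrac\beta2\|g\|_Q\le\beta\|g\|_Q.$$
Lemma 2.1 now proves the claim.

An ellipsoid that contains $\pi Z_\epsilon$ has $\det Q\ge e^{-2n\ell/m}$. So the limit on the number of cuts is not exceeded before a good point is found. Thus the run either evaluates a good point or stops in Step 3 with $\lambda<e^{m^2}\epsilon$.

In both cases, (3.2) and Lemma 3.5 give an evaluated point $z$ with $f(z)\le C\epsilon$. By (3.7), $\|z-x^*\|\le1$. Since $f\ge0$ has a locally Lipschitz gradient, $\|F(z)\|^2\le Cf(z)$. Hence $\|F(z)\|\le Ce^{-\ell/2}\le e^{-\ell/4}$ for large $\ell$. $\square$

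**Theorem 3.3** Suppose that Assumptions 3.1 and 3.2 hold. Then
$$\limsup_{t\to\infty}R_t^{1/t}\le\exp\big(-p/(6400n^3)\big),$$
and the same bound holds with $f(\bar x_t)-\min f$ in place of $R_t$. Thus residual $\epsilon$ is reached within $(6400n^3/p+o(1))\log(1/\epsilon)$ evaluations as $\epsilon\to0$, where the $o(1)$ term depends on $F$.

**Proof.** Let $m$ be the largest power of two with $m\le p$. If the pointer for $m$ advanced infinitely often, it would reach the guess of Lemma 3.6 at an arbitrarily late stage and then never move again. So it advances only finitely often. Every sufficiently late stage therefore passes the test at this $m$ or earlier. Apply Lemma 3.2 with $\mu=m>p/2$. Finally, $f(\bar x_t)-\min f\le R_t\|\bar x_t-x^*\|$. $\square$

## 4 Lower Complexity Bounds

A *method of order $q$* chooses queries $z_1,z_2,\dots$ deterministically. Each query is an arbitrary function of the values of $F$ and its derivatives up to order $q$ at the earlier queries. Reported points count as queries. The mappings constructed below are $C^\infty$ near every query, so $q>p$ is allowed.

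### 4.1. Convex Gradient Equations

**Theorem 4.1** For every $p\ge1$ and every method of order $q$, there is a $C^p$ convex gradient $F$ with a unique zero, lying in the unit ball, such that $\|F(z_t)\|\ge5^{-(p+1)t}$ for all $t$.

**Proof.** We take $F(x)=(\phi(x_1),x_2,\dots,x_n)$ with $\phi$ nondecreasing. Put $\sigma_t=5^{-(p+1)t}$ and $I_0=[-1,1]$. Let $\phi=-1$ to the left of $I_0$ and $\phi=1$ to the right.

Given $z_t$, let $I_t$ be the second or the fourth fifth of $I_{t-1}$, chosen to avoid $(z_t)_1$. On the left component of $I_{t-1}\setminus I_t$, let $\phi$ rise from $-\sigma_{t-1}$ to $-\sigma_t$. On the right component, let it rise from $\sigma_t$ to $\sigma_{t-1}$. Use rescaled copies of one smooth step function that is flat at both ends. This determines the answer at $z_t$, and $|\phi((z_t)_1)|\ge\sigma_t$.

On $I_{t-1}\setminus I_t$, the derivatives of $\phi$ of order $j\le p$ are $O(\sigma_t5^{jt})$, which tends to $0$. So $\phi$ extends to a $C^p$ function that vanishes only at the common point of the $I_t$. $\square$

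### 4.2. Quasar-Monotone Equations

A *box* with center $c$ and radii $r_i$ is a set $B=\prod_i[c_i-r_i,c_i+r_i]$. Its *core* $B^\circ$ is the concentric box with radii $r_i/(2n)$. Put $G_B(x)=((x_i-c_i)/r_i^2)_{i\le n}$.

In the coordinates $u_i=(x_i-c_i)/r_i$, we have $G_B(x)^\top(x-\xi)\ge\|u\|(\|u\|-\frac12)$ for $\xi\in B^\circ$. Hence
$$G_B(x)^\top(x-\xi)\ge\tfrac12,\qquad x\notin B,\ \xi\in B^\circ.\tag{4.1}$$

Fix $m\ge2$ and use the notation (2.1), with $N=N_n$. Let $\mathcal P_k$ be the space of real polynomials in $x_1,\dots,x_k$ with degree at most $m_i$ in $x_i$. Then $\dim\mathcal P_k>N_k$. For a nonzero subspace $\mathcal V\subset\mathcal P_k$, let $b(\mathcal V)\in[0,m_k]$ be the degree in $x_k$ of the greatest common divisor of its elements. Below, $C_n$ denotes constants that depend only on $n$.

**Lemma 4.1** Let $\{0\}\neq\mathcal V'\subset\mathcal V\subset\mathcal P_k$ be subspaces, and suppose that $\mathcal V$ has no common zero in a box $B$. Then $\mathcal V'$ has no common zero in some box $B'\subset B$ with $(B')^\circ\subset B^\circ$, whose radii satisfy
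$$\log\frac{r_i}{r_i'}\le\begin{cases}C_nm,&i<k,\\ C_n\big(1+b(\mathcal V')-b(\mathcal V)\big),&i=k,\\0,&i>k.\end{cases}$$

**Proof.** Write $\gcd\mathcal V=g$ and $\gcd\mathcal V'=gh$. The polynomial $g$ has no zero in $B$, and the space $\mathcal W=\mathcal V'/(gh)$ has greatest common divisor $1$.

Pick $0\ne P_1\in\mathcal W$. The elements divisible by a given irreducible factor of $P_1$ form a proper subspace of $\mathcal W$. So some nonzero $P_2\in\mathcal W$ is coprime to $P_1$. If one of $P_1,P_2$ is free of $x_k$, call it $S$. Otherwise, let $S$ be their resultant with respect to $x_k$.

In both cases $S\neq0$ is free of $x_k$, has degree at most $2m_km_i$ in $x_i$, and vanishes at all common zeros of $\mathcal W$. Consequently, $P=hS$ vanishes at every common zero of $\mathcal V'$ in $B$. Its degrees are $d_k=b(\mathcal V')-b(\mathcal V)$ in $x_k$, and $d_i\le3m_n^2$ in $x_i$ for $i<k$.

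Let $M=\max_{B^\circ}|P|>0$. Markov's inequality [9] gives $|\partial_iP|\le2nd_i^2M/r_i$ on $B^\circ$. For $i\le k$, take an interval of radius
$$r_i'=\frac{r_i}{16n^2(d_i+1)^2}$$
inside the $i$th side of $B^\circ$, containing the $i$th coordinate of a fixed maximizer. Keep the other sides of $B$. On the resulting box, $|P|\ge3M/4$. $\square$

**Lemma 4.2** Let $B_0=[-1,1]^n$. There are $\Gamma$, depending only on $n$, and $K$, depending only on $n,m,q$, with the following property. For every method of order $q$, there are a polynomial mapping $H$ and a box $B\subset B_0^\circ$, with center $c$ and radii
$$\kappa_i=\exp(-\Gamma mN/m_i)\le\tfrac14,$$
such that:

(i) $H$ has degree at most $3n(q+1)m_i$ in $x_i$, and its coefficients are bounded by $K$;

(ii) $H(x)^\top(x-\xi)\ge1$ for all $x\notin B$ and $\xi\in B^\circ$;

(iii) the first $N$ queries of the method on $H$ satisfy $|(z_t)_n-c_n|>2\kappa_n$.

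**Proof.** Take any sequence of methods, indexed by $\nu$. It suffices to construct, along a subsequence, suitable mappings $H^\nu$ with bounded coefficients. Indeed, if no $K$ existed, we could choose method $\nu$ so that it admits no suitable $H$ with coefficients bounded by $\nu$. We will pass to subsequences finitely many times.

*Weights.* For $0\le t<N$, put $\tau_k(t)=N_{k-1}\lfloor t/N_{k-1}\rfloor$. Then $\tau_1(t)=t$ and $\tau_{n+1}(t)=0$. Once the queries $z_1^\nu,\dots,z_t^\nu$ are known, let
$$\mathcal V_{k,t}^\nu=\{P\in\mathcal P_k:P(z_s^\nu)=0\text{ for }\tau_{k+1}(t)<s\le\tau_k(t)\}.$$
There are fewer than $N_k$ conditions, so this space is nonzero. Along a subsequence, it has constant dimension and converges to a nonzero subspace $\mathcal V_{k,t}$.

Fix an inner product on each $\mathcal P_k$. Let $\{P_{k,l}\}_l$ be an orthonormal basis of $\mathcal V_{k,t}^\nu$, and set
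$$W_t^\nu=\prod_{k=1}^n\Big(\sum_lP_{k,l}^2\Big)^{q+1}.$$
This polynomial is nonnegative and has degree at most $2n(q+1)m_i$ in $x_i$. It vanishes, with all derivatives up to order $q$, at $z_1^\nu,\dots,z_t^\nu$. It does not depend on the choice of bases, and it converges as $\nu\to\infty$. The limit is positive wherever none of the spaces $\mathcal V_{k,t}$ has a common zero.

*Induction.* For $t<N$ we construct boxes $B_t$, independent of $\nu$, and mappings $H_t^\nu$ with bounded coefficients. They will satisfy (ii), and no $\mathcal V_{k,t}$ will have a common zero in $B_t$. Start with $H_0^\nu(x)=2x$ and $\mathcal V_{k,0}=\mathcal P_k$.

For $1\le t<N$, let $z_t^\nu$ be the $t$th query of method $\nu$ on $H_{t-1}^\nu$. The *level* of $t$ is the largest $k$ such that $N_{k-1}$ divides $t$. If $t$ has level $k$, then
$$\mathcal V_{j,t}=\mathcal P_j\ \ (j<k),\qquad\mathcal V_{k,t}\subset\mathcal V_{k,t-1},\qquad\mathcal V_{j,t}=\mathcal V_{j,t-1}\ \ (j>k).$$
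Apply Lemma 4.1 to the middle inclusion and $B_{t-1}$ to obtain $B_t$. Set
$$H_t^\nu=H_{t-1}^\nu+K_tW_{t-1}^\nu G_{B_t}.\tag{4.2}$$

Let $\xi\in B_t^\circ$. For $x\notin B_{t-1}$, inequality (ii) persists by (4.1). On $B_{t-1}$, the weight $W_{t-1}^\nu$ is bounded below by a positive constant for all large $\nu$, and $H_{t-1}^\nu$ is uniformly bounded. So a sufficiently large $K_t$, independent of $\nu$, gives (ii) on $B_{t-1}\setminus B_t$ as well.

The update (4.2) does not change the answers at $z_1^\nu,\dots,z_{t-1}^\nu$. Hence it does not change the first $t$ queries.

*Size of the boxes.* Fix $i$. There are at most $N/N_{i-1}$ steps of level $i$. Between consecutive multiples of $N_i$, the spaces $\mathcal V_{i,t}$ decrease, so the increments of $b(\mathcal V_{i,t})$ add up to at most $m_i$. Their total over all steps of level $i$ is therefore at most $m_iN/N_i=N/N_{i-1}$.

There are at most $N/N_i$ steps of higher level. Each lowers the logarithm of the $i$th radius by at most $C_nm\le C_nm_i$. So the $i$th radius of $B_{N-1}$ is at least
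$$\exp(-C_nN/N_{i-1})=\exp(-C_nmN/m_i).$$

*Last step.* Let $z_N^\nu$ be the $N$th query on $H_{N-1}^\nu$. Divide the $n$th side of $B_{N-1}^\circ$ into $N+1$ equal intervals. The interior of one of them contains none of the numbers $(z_t^\nu)_n$, $t\le N$. Along a subsequence it is the same interval for all $\nu$. Let $c_n$ be its midpoint, and let the other $c_i$ be those of the center of $B_{N-1}$.

We have $\log(N+1)\le C_nm\le C_nmN/m_n$. So, for a large $\Gamma$ depending only on $n$, the box $B_N$ with center $c$ and radii $\kappa_i$ lies in $B_{N-1}^\circ$ and satisfies (iii). Apply (4.2) once more, and take $H^\nu=H_N^\nu$ and $B=B_N$. $\square$

**Theorem 4.2** There is $C$, depending only on $n$ and $q$, with the following property. For every $p\ge1$ and every method of order $q$, there is a $C^p$ quasar-monotone mapping $F$ with a unique zero, lying in the unit ball, such that
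$$\|F(z_t)\|\ge\frac1{3\sqrt n}\exp(-Cp^\alpha t),\qquad\forall t\ge1.$$

**Proof.** Let $m=\max\{2,\lceil p^\alpha\rceil\}$. Then $m\le2p^\alpha$ and $p\le m_n$. Put
$$\Lambda=\operatorname{diag}(\kappa_i),\qquad\Gamma'=(4n^2(q+1)+1)\Gamma+1,\qquad\sigma_j=\exp(-\Gamma'mNj).$$
Fix a smooth $\psi:\mathbb R^n\to[0,1]$ that equals $1$ on $[-1,1]^n$ and vanishes outside $[-2,2]^n$.

*Construction.* We choose centers $c^j$, starting from $c^0=0$, and polynomial mappings $H^j$. Write
$$B^j=c^j+\Lambda^jB_0,\qquad S_j=c^j+2\kappa_n^jB_0,\qquad\psi_j(x)=\psi\big((x-c^j)/\kappa_n^j\big),$$
$$F_j(x)=2(1-\psi_0(x))x+\sum_{i<j}\sigma_i\big(\psi_i(x)-\psi_{i+1}(x)\big)H^i(x).$$
Assume inductively that the first $jN$ queries on $F_j$ lie outside $S_j$. For a smooth mapping $H$, consider
$$F_j(x)+\sigma_j\psi_j(x)\Lambda^{-j}H\big(\Lambda^{-j}(x-c^j)\big).\tag{4.3}$$
The first $jN$ queries on (4.3) do not depend on $H$. The later queries, written in the coordinates $\Lambda^{-j}(x-c^j)$, form a method of order $q$ applied to $H$. Take $H$ and $c$ from Lemma 4.2 for this method, and set
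$$H^j(x)=\Lambda^{-j}H\big(\Lambda^{-j}(x-c^j)\big),\qquad c^{j+1}=c^j+\Lambda^jc.$$

Since $\kappa_i\le\kappa_n\le\frac14$ and $c\in B_0^\circ$, we have $\psi_j=1$ on both $B^j$ and $S_{j+1}$. By Lemma 4.2(iii), the first $(j+1)N$ queries on (4.3) lie outside $S_{j+1}$. There $F_{j+1}$ agrees with (4.3), which completes the induction.

*Smoothness.* As a polynomial in $x-c^j$, the mapping $H^j$ has coefficients bounded by
$$K\prod_i\kappa_i^{-4n(q+1)m_ij}=K\exp\big(4n^2(q+1)\Gamma mNj\big).$$
The function $\psi_j-\psi_{j+1}$ is supported in $S_0$. Its derivatives up to order $p$ are $O(\kappa_n^{-pj})=O(e^{\Gamma mNj})$. So the $j$th summand has $C^p$ norm $O(e^{-mNj})$, with a constant independent of $j$.

Hence $F=\lim_jF_j$ is of class $C^p$. It agrees with $F_j$ outside $S_j$, so the method makes the same queries on $F$ as in the construction.

*Residuals.* The cores of the boxes $B^j$ are nested and shrink to a point $x^*$ with $\|x^*\|\le\frac12$. Every summand vanishes there, so $F(x^*)=0$.

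The functions $1-\psi_0$ and $\psi_i-\psi_{i+1}$ are nonnegative, and they vanish on $B^0$ and $B^{i+1}$, respectively. By (4.1) and Lemma 4.2(ii), every $x\notin S_{j+1}$ satisfies
$$F(x)^\top(x-x^*)\ge1-\psi_0(x)+\sum_{i\le j}\sigma_i\big(\psi_i(x)-\psi_{i+1}(x)\big)\ge\sigma_j.$$
Since $\bigcap_jS_j=\{x^*\}$, the point $x^*$ is the only zero and (1.2) holds.

Finally, let $jN<t\le(j+1)N$. If $z_t\notin S_0$, then $\|F(z_t)\|\ge4$. Otherwise $\|z_t-x^*\|\le3\sqrt n$, so
$$\|F(z_t)\|\ge\frac{\sigma_j}{3\sqrt n}\ge\frac{e^{-\Gamma'mt}}{3\sqrt n}.$$
Take $C=2\Gamma'$. $\square$

For a class $\mathcal F$ of mappings, define the optimal factor
$$\mathcal R_q(\mathcal F)=\inf_{\text{methods of order }q}\ \sup_{F\in\mathcal F}\ \limsup_{t\to\infty}\Big(\min_{s\le t}\|F(z_s)\|\Big)^{1/t}.$$
Theorems 3.2, 3.3, 4.1 and 4.2 together give the following result.

**Corollary 4.1** Fix $n\ge1$ and $q\ge0$, and let $p\ge\max\{1,q\}$. Among the $C^p$ mappings on $\mathbb R^n$ with a zero in the unit ball, let $\mathcal G_p$ be the convex gradients and $\mathcal Q_p$ the quasar-monotone ones. Then
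$$-\log\mathcal R_q(\mathcal G_p)=\Theta(p),\qquad-\log\mathcal R_q(\mathcal Q_p)=\Theta\big(p^{2^{1-n}}\big).$$
The constants depend only on $n$ in the first formula, and only on $n$ and $q$ in the second.

## 5 Conclusions

We determined how the best asymptotic rate of a deterministic method depends on the smoothness order $p$, in fixed dimension and without any regularity at the solution. The number of digits of the residual gained per evaluation is of order $p$ for convex gradient equations. For quasar-monotone equations it is of order $p^{2^{1-n}}$, that is, $\sqrt p$ in the plane and $p^{1/4}$ in three dimensions. Derivatives of a fixed order do not close this gap.

General monotone equations lie between the two classes, and their exact order remains open. We have also not treated randomized methods, the best dependence on $n$, or bounds for convex gradients that hold uniformly over the class.
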